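# EXACT AND NEARLY FIRST-ORDER GRAPH CUTS FOR DISCRETE CONSTRAINED ISOTROPIC TV-L1 APPROXIMATION IN DIMENSIONS THREE TO SEVEN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuum, rounding an optimum of the convex TV-L1 model solves the gray-value constrained problem exactly. On a grid, the usual isotropic differences lose the coarea formula behind this fact, while the usual graph cuts converge to an anisotropic energy. We show that exactness and isotropy are compatible on the nearest-neighbour grid of the cube $(0,1)^n$, $3\le n\le7$, with nearly optimal accuracy. For each $\delta\in(0,1/2)$ and each sufficiently small mesh size $h$, we construct nonnegative weights, independent of the image, for which the grid model rounds exactly and reproduces the isotropic minimum with relative error at most $h^{1-\delta}$. This holds simultaneously for all bounded images, all inpainting masks and all fidelity parameters up to $h^{-\delta/20}/2$. No regularizer on voxel functions achieves $o(h)$ uniformly. In the same parameter range, the weights give $L^2$ error $O(h^{(1-\delta)/2})$ for quadratic fidelity, with no regularity assumption on the data or the dual solution. The construction is random and the result is asymptotic.

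**Key words.** total-variation regularization, exact convex relaxation, graph cuts, metrication error, minimal surfaces

**AMS subject classifications.** 49Q20, 65K10, 68U10, 60D05

## 1. Introduction.

Let $\Omega=(0,1)^n$, let $f$ be a bounded image and let $\Pi\subset\Omega$ be the measurable set on which it is known. The TV-L1 model for denoising and inpainting reads

$$\min_u\ \Big\{P(u):=\alpha\int_\Pi|f-u|\,dx+\mathrm{TV}(u)\Big\},\tag{1.1}$$

where $\mathrm{TV}(u)=\int_\Omega|Du|$ is the Euclidean total variation. Suppose that $f$ takes the values $f_1<\dots<f_m$. Yuan, Shi and Tai [23], extending the binary result of [12], showed that rounding an optimum of (1.1) solves the nonconvex problem

$$\min_{u(x)\in\{f_1,\dots,f_m\}}P(u).\tag{1.2}$$

The reason is the coarea formula, which holds in every dimension.

Computations take place on a grid, so one would like a grid model that is exact in the same sense and still approximates (1.2). Divide $\Omega$ into voxels of side $h=1/M$. For a function $v$ constant on each voxel, put

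$$\mathrm{TV}_h(v)=h^{n-1}\sum_{i\sim j}w_{ij}|v_i-v_j|,\qquad P_h(v)=\alpha\int_\Pi|f-v|\,dx+\mathrm{TV}_h(v).\tag{1.3}$$

The sum runs over pairs of voxels sharing a face. Any nonnegative weights give an exact model, solvable by minimum cuts. Unit weights, however, charge a plane with unit normal $\nu$ at the rate $|\nu|_1$. For $n=3$ this is an error of up to 73%, whatever the mesh size. We prove that other weights remove this error almost as fast as the voxel size permits.

**THEOREM 1.1.** *Let $3\le n\le7$ and $0<\delta<1/2$. For every sufficiently small $h=1/M$ there are weights $0\le w_{ij}\le(\log M)^{4n}$ such that the following hold for all $0<\alpha\le h^{-\delta/20}$.*

*(a) For every $u\in BV(\Omega)$ there is a voxel function $v$ with*
$$\mathrm{TV}_h(v)+\alpha\|u-v\|_1\le(1+h^{1-\delta})\,\mathrm{TV}(u).$$

*(b) For every voxel function $v$ there is $u\in BV(\Omega)$ with*
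$$\mathrm{TV}(u)+\alpha\|u-v\|_1\le(1+h^{1-\delta})\,\mathrm{TV}_h(v).$$

**Previous Works and Motivations.** Exact graph-cut algorithms for anisotropic total variation were developed in [13], among other works. Continuum limits of discrete energies with a coarea formula were identified in [9]. Chambolle and Kreutz [10] proved that periodic weights of finite range always have a crystalline limit, so no fixed periodic stencil is isotropic. Boykov and Kolmogorov [5] reduce the anisotropy with the Cauchy–Crofton formula, at the price of growing neighbourhoods. Isotropic limits can also be reached by letting the period grow [6] or by using random lattices [1]. These last results are qualitative.

The analogous problem for shortest paths has a quantitative theory; see Burago and Ivanov [7], Cai et al. [8], and Pach and Tardos [19]. In the plane, paths are dual to cuts. For $n\ge3$ cuts are hypersurfaces, and these results do not apply.

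Rates have mostly been studied for quadratic fidelity and for schemes without a coarea formula. The classical $L^2$ rate for data in $BV\cap L^\infty$ is $h^{1/4}$ [22, 11]. The rate $h^{1/2}$ of [11] assumes a Lipschitz dual solution, which need not exist; see [3].

**Contributions.**

1. We obtain a nearest-neighbour model of (1.2), including inpainting, that is exact and has relative error $h^{1-\delta}$. The exponent cannot exceed one. For quadratic fidelity we obtain the $L^2$ rate $h^{(1-\delta)/2}$ for all bounded data.
2. We build the graph from random segments that are tied together at rare places. The ties force nearby segments to agree, yet every linear function has a nearby approximation that respects all ties and remains monotone on every segment.
3. We prove a large-scale regularity theorem for the minimum cuts of this graph. It allows one sample of segments to serve all images.

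Counting crossings with lines is the idea of [5]. The regularity proof adapts the compactness method of [2], Simon's scaling proof of Schauder estimates [21], and comparison with paraboloids as in [20]. The multiscale summation in Section 3 is a form of chaining.

## 2. The Segment Model.

We first work on the torus $\mathbb T=(\mathbb R/N\mathbb Z)^n$, where $N$ is a large power of two. Unless stated otherwise, constants $c,C$ depend only on $n,\delta$, and $o(1)$ refers to $N\to\infty$. Set

$$\sigma=\delta/10,\quad \Lambda=N^\sigma,\quad \varepsilon=\Lambda/N,\quad H=\log N,\quad K=N^\beta,\quad L=K^{4n+1},\quad r=L_1^{n+1}.$$

Here $L_1$ is the power of two in $[L^{4n},2L^{4n})$, and $\beta>0$ is fixed so small that $r^{n+3}\le\Lambda$.

### 2.1. Segments and Ties.

Draw $N_*=\lceil N^{n-1}\log^3N\rceil$ independent segments $S$ of length $N/4$, with uniform starting points and uniform unit directions $v_S$. Put

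$$\tau=N_*\,\mathbb E|v_S\cdot e_1|/(4N^{n-1})\asymp\log^3N.$$

The *mass* of a collection of objects is their number divided by $\tau$. For a set $\mathcal S$ of possible segments, let $\mathfrak m(\mathcal S)$ be the mass of the sampled segments in it, and $\bar{\mathfrak m}(\mathcal S)$ its expectation.

A *marking* is a $\{0,1\}$-valued function on each segment, and $\mathrm{Var}$ is the mass of its essential jumps. Slicing gives the Crofton formula

$$\mathbb E\,\mathrm{Var}(1_E)=\mathrm{Per}(E),\tag{2.1}$$

which also holds with both sides restricted to a Borel set. For a unit vector field $\nu$, with the convention $\operatorname{sign}0=1$,

$$Z_\nu:=\tau^{-1}\sum_S\operatorname{sign}(v_S\cdot\nu)\,v_S\,\mathcal H^1|_S\qquad\text{satisfies}\qquad\mathbb E Z_\nu=\nu\,dx.\tag{2.2}$$

Place *nodes* at unit spacing on each segment, and join consecutive nodes by *edges*. Two nodes on different segments at distance at most $4$ are *tied* with probability $K^{-4n}$, independently for all pairs. The components of the tie relation are called *classes*.

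A *labeling* $A$ is a $\{0,1\}$-valued function on the nodes that is constant on classes. We view it as a marking with jumps at midpoints of edges. Write $\mathrm{cut}(A)=\mathrm{Var}(A)$, and let $\mu_A$ be the measure giving mass $1/\tau$ to each jump.

A *plate* of radius $\rho$, thickness $t$ and unit normal $\nu$ is a set $\{y\in B(z,\rho):|\nu\cdot(y-z)|\le t\}$. A segment is *exceptional* for the plate if it has an end there, or if it meets the plate and $|v_S\cdot\nu|\le t/\rho$. Such directions have probability at most $Ct/\rho$, and the projection of the plate along any of them has area at most $C\rho^{n-2}t$. Ends have mean density $C/N$. Hence

$$\bar{\mathfrak m}(\text{exceptional segments})\le C\rho^{n-3}t^2\qquad\text{if }\rho^2/N\le t\le\rho\le N/10.\tag{2.3}$$

### 2.2. Sampling Facts.

**PROPOSITION 2.1.** *There is $k=k(n,\delta)$ such that the following hold with probability $1-o(1)$.*

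*(F1) For any fixed bound on the number and degrees of the defining polynomials, all semialgebraic sets $\mathcal S$ of segments satisfy*
$$|\mathfrak m(\mathcal S)-\bar{\mathfrak m}(\mathcal S)|\le C\big(\sqrt{\bar{\mathfrak m}(\mathcal S)}+1\big)/\log N.$$

*(F2) Every ball of radius $K^2$ contains at most $k$ tied nodes. Every ball of radius $r$ contains at most $k$ ends.*

*(F3) A labeling with no jump in $B(x,3L)$ is constant on the nodes in $B(x,L/2)$.*

*(F4) Let $1\le D\le N$. Let $\Sigma$ be the intersection of a ball of radius at most $\min(K^2D,N/10)$ with a slab of width $H$ and unit normal $\nu$. Join two segments if they are tied inside $\Sigma$. Then each component contains fewer than $k$ segments with $|v_S\cdot\nu|\le H/D$.*

We use (F1) only with a complexity bound depending on $n$.

*Proof.* Semialgebraic sets of bounded complexity have bounded VC dimension [16]. The relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1] then show that, with probability $1-o(1)$, every count with mean $\lambda$ deviates from it by at most $C(\sqrt{\lambda\log N}+\log N)$. This gives (F1). In particular, each unit ball meets a segment and contains at most $C\tau$ nodes.

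Given these segments, the expected number of ties in a ball of radius $2K^2$ is at most $C\tau^2K^{-2n}\le K^{-1}$. So $j$ ties occur there with probability at most $K^{-j}$. Similarly, the expected number of ends in a ball of radius $2r$ is at most $N^{-1/2}$. A union bound over integer centres gives (F2).

For (F3), fix an integer point $x$ and let $\mathcal V$ be the set of segments meeting $B(x,L)$. Make $\mathcal V$ a multigraph, with one link for each pair of its nodes in $B(x,2L+2)$ that is eligible for a tie. By (F1), each point of $B(x,2L)$ is at distance less than $2$ from a node of $\mathcal V$.

Split $\mathcal V$ into two nonempty parts. Both parts meet every sphere $\partial B(x,s)$ with $L\le s\le2L$. The sphere is connected, so within distance $2$ of it there is a link between the parts. Thus the edge connectivity $\kappa$ is at least $L/6$. For integers $j\ge1$, a multigraph has at most $|\mathcal V|^{2j}$ cuts of size at most $j\kappa$ [17]. The ties therefore fail to connect $\mathcal V$ with probability at most $\sum_{j\ge1}N_*^{2j+2}e^{-jK/6}$. A union bound over $x$ gives (F3).

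For (F4), enlarge the slab, the ball and the bound $H/D$ slightly. It then suffices to consider $N^{C(n)}$ choices of $(\Sigma,D)$. Fix one, put $R=K^2D$, and call $S$ *shallow* if $|v_S\cdot\nu|\le CH/D$. A violation gives a tree of $j\ge k$ distinct segments, tied inside $\Sigma$, all of whose leaves are shallow. Root it at a leaf.

A segment has at most $\ell_S=C\min(H/|v_S\cdot\nu|,R)$ nodes in $\Sigma$. For a uniform direction,

$$\mathbb E\,\ell_S^{\,b}\le C^bH(\log N)R^{b-1}\quad(b\ge1),\qquad\mathbb P(S\text{ is shallow})\le CHK^2R^{-1}.$$

The expected number of ties from a given node to new segments with direction in a set $V$ is at most $C\tau K^{-4n}\,\mathbb P(v_S\in V)$. In the expected number of trees, a non-root vertex with $b\ge0$ children therefore contributes at most

$$C^{b+1}\tau H(\log N)K^{2-4n}R^{b-1}.$$

The exponents $b-1$ sum to $-1$. The root contributes at most $N_*N$, and there are at most $4^j$ shapes. So the expected number of trees with $j$ vertices is at most $N^{n+1}K^{-(j-1)}$. Summing over $j\ge k$, with $k$ large, proves (F4). □

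From now on we fix a sample satisfying (F1)–(F4). By (F2), classes have at most $k$ nodes and diameter at most $4k$. Assign to each unit lattice cube a node within distance $2$ of its centre. Let $E_A$ be the union of the cubes whose nodes have label $1$.

## 3. Flat and Regular Interfaces.

A half-space does not define a labeling, since it separates some tied pairs. We first show that this can be repaired while keeping at most one jump on each segment.

**PROPOSITION 3.1 (Monotone Rounding).** *Let $a$ be affine with $|\nabla a|\le3$, and let $B$ be a ball of radius at most $N/10$. There is a function $\tilde a$ on the nodes in $B$ with $a\le\tilde a\le a+3H$ that takes equal values at tied nodes and is monotone along each segment in the same sense as $a$.*

*Proof.* By scaling, assume $|\nabla a|=1$. Orient each $v_S$ so that $v_S\cdot\nabla a\ge0$. A *walk* stays in $B$ and moves forward along edges or in either direction across ties. Let $\tilde a(p)$ be the largest value of $a$ at the start of a walk ending at $p$. It suffices to show that no walk lowers $a$ by more than $H$.

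Suppose one does. A minimal subwalk lowering $a$ by more than $H/2$ lies in a slab of width $H$. Among walks in this slab with the same endpoints, choose one with the fewest ties. It uses more than $H/8$ ties, because each lowers $a$ by at most $4$. The ties divide it into *runs*, each a forward interval of a segment, possibly a single node. By minimality,

$$\text{of two runs on the same segment, the later lies strictly behind the earlier.}\tag{3.1}$$

Otherwise we could take a shortcut along that segment.

Give a run level $j$ if $K^j\le1+\text{length}<K^{j+1}$. Levels are at most $1/\beta$. Put $J=(k^2+1)(k+1)$ and $J_*=J^{\lfloor1/\beta\rfloor+1}$. For large $N$ there are more than $J_*$ runs.

Some block of at most $J_*$ consecutive runs attains its highest level $j$ at least $J$ times. Indeed, split a block of $J^{j+1}$ runs of level at most $j$ into $J$ equal parts. Either every part contains level $j$, or we pass to a part that does not and repeat. The resulting block lies in a ball of radius $CK^{j+1}$. Its runs are disjoint and each contains a tied node, so (F2) excludes $j=0$.

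Let $\Theta=100kJ_*$. For one of the values $D=K^j\Theta^{-i}/2$, $0\le i\le J_*$, no run of the block has length in $[D/\Theta,D)$. Call a run *long* if its length is at least $D$. There are at least $J$ long runs. Between consecutive long runs the walk moves at most

$$J_*(D/\Theta+4)\le D/(50k).$$

The block lies in a ball of radius $K^2D$, and a long run has $|v_S\cdot\nabla a|\le H/D$. By (F4), the long runs lie on fewer than $k$ segments.

Suppose that the same ordered pair $(S,S')$ carries consecutive long runs twice. By (3.1), the first exit from $S$ minus the second is $sv_S$, and the first entry to $S'$ minus the second is $s'v_{S'}$, where $s,s'\ge D$. Thus $|sv_S-s'v_{S'}|\le D/(25k)$, which gives $|v_S-v_{S'}|\le1/(10k)$.

At most $k^2$ transitions use a pair that occurs only once. By the choice of $J$, there are $k+1$ consecutive long runs whose directions are all within $1/10$ of one unit vector $v$. The coordinate $v\cdot y$ increases by at least $0.9D$ along each of them and decreases by at most $D/50$ in between. Two of them lie on the same segment, which contradicts (3.1). □

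**PROPOSITION 3.2.** *Let $H\le t\le\rho/100$ and $\rho\le N/10$. Let $X\subset\mathbb T$, and suppose that for each $z\in X$ a function $g$ satisfies*
$$|g(y)-\nu_z\cdot(y-z)|\le t\ \text{ on }B(z,\rho),\qquad|\nu_z|\le2.$$
*Then there is a function $G$ on the nodes within $\rho/20$ of $X$, with $|G-g|\le11t$, such that in every ball $B(z,\rho/20)$, $z\in X$:*

- *$G$ takes equal values at tied nodes;*
- *$1_{\{G>0\}}$ has at most $C$ jumps on each segment;*
- *$G$ is nondecreasing along a segment traversed in a direction $v$ with $v\cdot\nu_z>Ct/\rho$.*

*Proof.* Take a maximal $\rho/20$-separated set $Y\subset X$. For $x\in Y$, the tent function

$$\nu_x\cdot(y-x)-100\,t\,|y-x|_\infty/\rho$$

is a minimum of $2n$ affine functions. Round each of them on $B(x,\rho)$ by Prop. 3.1, and call their minimum $G_x$. Set $G(p)=\max\{G_x(p):x\in Y,\ |p-x|\le\rho\}$.

All these values are at most $g(p)+4t$. Some $x$ is within $\rho/10$ of $p$, and it gives $G_x(p)\ge g(p)-11t$. If $|p-x|\ge\rho/2$, then $|p-x|_\infty\ge\rho/6$ and $G_x(p)<g(p)-12t$.

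On $B(z,\rho/20)$ the maximum can therefore be taken over the fixed set $Y\cap B(z,3\rho/4)$, which has at most $C$ points. For these points $|\nu_x-\nu_z|\le Ct/\rho$, by comparing the two approximations of $g$ on $B(z,\rho/4)$. The three properties now follow from Prop. 3.1 by taking maxima and minima. □

For $E\subset\mathbb T$ with $\partial E\ne\emptyset$, let $d$ be the signed distance to $\partial E$, positive inside and lifted to $\mathbb R^n$. Define

$$\omega_E(z,\rho)=\min_{|\nu|=1}\ \max_{y\in B(z,\rho)}|d(y)-\nu\cdot(y-z)|,\qquad\omega_E(\rho)=\sup_{z\in\partial E}\omega_E(z,\rho).$$

Always $\omega_E(\rho)\le2\rho$.

**PROPOSITION 3.3 (Regular Sets).** *Let $H\le T\le R^{1/5}$ and $R\le N$. Suppose that $\omega_E(\rho)\le T\rho^2/R$ for $\sqrt R\le\rho\le R$. There are a set $E_0$ and a labeling $A_0$ such that $E_0$, $A_0$ and $E_{A_0}$ agree with $E$ outside a layer $\{|d|\le CT\}$ of volume at most $CT\,\mathrm{Per}(E_0)$. With $\eta=CT^2/R$,*

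$$\mathrm{cut}(A_0)\le(1+\eta)\mathrm{Per}(E_0),\qquad\mathrm{Per}(E_0)\le(1+\eta)\min\{\mathrm{Per}(E),\mathrm{cut}(A)\}\tag{3.2}$$

*for every labeling $A$ that agrees with $E$ where $|d|>T$.*

*Proof.* Let $s$ range over the powers of two in $[\sqrt R,R/T^2]$, with smallest value $s_0$. Put $t=Ts^2/R$, so that $t/s=o(1)$. Let $g_s$ be the piecewise linear interpolant of $d$ on the standard Kuhn triangulation of mesh $s$. These triangulations are nested.

Let $g$ be any piecewise linear function of mesh $s$ whose value at each vertex is that of $g_s$ or of $g_{2s}$. Then $|g-d|\le Cs$ everywhere. Interpolation reproduces affine functions. So on any fixed multiple of a ball $B(z,s)$, $z\in\partial E$, we have

$$|g-d|\le Ct,\qquad|g-\nu_z\cdot(y-z)|\le Ct,\qquad|\nabla g-\nu_z|\le Ct/s\tag{3.3}$$

for a unit vector $\nu_z$.

Set $E_0=\{g_{s_0}>0\}$ and $\mathcal P=\mathrm{Per}(E_0)$. This set agrees with $E$ where $|d|>CT$. By the relative isoperimetric inequality, each ball $B(z,s)$ with $z\in\partial E$ contains at least $cs^{n-1}$ of its perimeter. Hence $\partial E$ is covered by $C\mathcal Ps^{1-n}$ such balls. The case $s=s_0$ gives the volume bound.

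*Step 1: counting the crossings of $E_0$.* Write $\mathcal D(g)=\mathrm{Var}(1_{\{g>0\}})-\mathrm{Per}(\{g>0\})$. At the largest mesh $s$, the zero set meets at most $C\mathcal Ps^{1-n}$ mesh cubes. Apply (2.1) and (F1) in each half-open cube. Since $n\ge3$,

$$|\mathcal D(g_s)|\le C\mathcal Ps^{-(n-1)/2}\le C\mathcal PT^2/R.$$

Now pass from $g_{2s}$ to $g_s$ by changing one vertex value at a time. Only the $C\mathcal Ps^{1-n}$ vertices within $Cs$ of $\partial E$ affect the sign. Each such change is confined to the interior of a ball $B(z,Cs)$.

Suppose that a segment is not exceptional for a plate at $z$ of radius $Cs$ and thickness $C't$, with $C'$ large. By (3.3), either it avoids both zero sets in the ball, or both functions are strictly monotone on its intersection with the ball and have the same signs at the ends of that intersection. Its number of jumps is therefore unchanged.

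On the remaining segments the change is a bounded, integer-valued semialgebraic function of bounded complexity. By (2.1), (2.3) and (F1), $\mathcal D$ changes by at most $Cs^{(n-3)/2}t\le Cs^{n-3}t$. One scale thus contributes $C\mathcal Pt/s^2=C\mathcal PT/R$. There are at most $CH\le CT$ scales, so

$$|\mathrm{Var}(1_{E_0})-\mathcal P|\le C\mathcal PT^2/R.\tag{3.4}$$

*Step 2: comparing markings in the layer.* Call a marking *close* if it agrees with $E$ where $|d|>CT$. Call it *tame* if in addition, in every ball $B(z,cs_0)$ with $z\in\partial E$, it has at most $C$ jumps on each segment, and at most one when $|v_S\cdot\nu_z|>CT/s_0$.

By (3.3), $1_{E_0}$ is tame. Apply Prop. 3.2 with $g=d$, $X=\partial E$, $\rho=s_0$ and $t=4T$. Let $A_0=1_{\{G>0\}}$ where $G$ is defined, and $A_0=1_E$ elsewhere. This is a tame labeling.

Cover $\partial E$ by $C\mathcal Ps_0^{1-n}$ balls $B(z,cs_0/4)$, and attach to each a plate of radius $cs_0$ and thickness $C'T$, with $C'$ large. Assign each jump of a tame marking to a centre $z$ within $cs_0/2$ of it.

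Suppose that the segment $S$ carrying the jump is not exceptional for that plate. Then the component of $S\cap\{|d|\le CT\}$ containing the jump lies inside $B(z,cs_0)$ and contains no end of $S$. The tame marking has just one jump on $S$ in this ball, so $1_E$ takes different values on the two sides of the component. Every close marking must therefore jump there too, and different jumps of this kind give different components.

Each exceptional pair of a segment and a plate accounts for at most $C$ further jumps. By (2.3) and (F1),

$$\mathrm{Var}(\text{tame})\le\mathrm{Var}(\text{close})+C\mathcal PT^2/R.\tag{3.5}$$

The comparison was made segment by segment. For markings defined by sets, it can therefore also be integrated against $\bar{\mathfrak m}$.

Apply (3.5) to the pairs $(A_0,1_{E_0})$ and $(1_{E_0},A)$, and its integrated form to $(1_{E_0},1_E)$. With (3.4), this gives (3.2). □

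## 4. Regularity of Discrete Optimums.

Call a labeling $A$ *minimal* if

$$\mathrm{cut}(A)\le\mathrm{cut}(A')+\varepsilon|E_A\triangle E_{A'}|\quad\text{for all labelings }A'.\tag{4.1}$$

We show that $E_A$ then satisfies the hypothesis of Prop. 3.3.

### 4.1. Compactness and Density.

Let $\chi_r$ be a standard mollifier supported in $B(0,r)$, and put $u_A=\chi_r*1_{E_A}$. Let $e$ be the measure giving mass $1/\tau$ to each end. A point is *quiet* if there is no jump within distance $2r$.

By (F3), at a quiet point $\nabla u_A=0$, and $u_A$, $1_{E_A}$ and the labels of nearby nodes coincide. The volume of the non-quiet points of a set $U$, and the mass of its non-quiet nodes, are both at most

$$r^{n+1}\mu_A(\{x:\operatorname{dist}(x,U)\le2r\}).\tag{4.2}$$

**PROPOSITION 4.1.** *For every labeling $A$ and every $x$, with $\mu=\mu_A(B(x,2r))$,*

$$|\nabla u_A(x)|\le\chi_r*\mu_A(x)+o(1)\,r^{-n}\mu+Cr^{-n}\min\{e(B(x,r)),\mu\}.$$

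*In particular, $\int|\nabla u_A|\le C\,\mathrm{cut}(A)$.*

*Proof.* We may assume $\mu\ge1/\tau$. Then $e(B(x,r))\le k\mu$ by (F2). By (F3), $E_A$ has perimeter at most $CL^n\tau\mu$ in $B(x,3r/2)$. By Poincaré's inequality, $1_{E_A}$ differs there from some constant $b\in\{0,1\}$ on a set of volume at most $CrL^n\tau\mu$. For a unit vector $\nu$,

$$\nu\cdot\nabla u_A(x)=\int(1_{E_A}(y)-b)\,\nabla\chi_r(x-y)\cdot\nu\,dy.$$

Compare this with $I=\int(A-b)\,\nabla\chi_r(x-y)\cdot dZ_\nu(y)$. Integration by parts along the segments gives

$$I\le\chi_r*\mu_A(x)+Cr^{-n}e(B(x,r)).$$

Divide $\mathbb T$ into cubes $Q$ of side $L_1$. Those within $3L$ of a jump contribute at most $Cr^{-n-1}L_1^n\tau\mu$ to the difference of the two integrals. On each other cube, $A$ and $1_{E_A}$ are the same constant. Moreover $|Z_\nu(Q)-\nu|Q||\le C|Q|/L_1$. This follows from (2.2) and from (F1), applied to the level sets of the components of $\operatorname{sign}(v_S\cdot\nu)v_S\mathcal H^1(S\cap Q)$.

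Freezing $\nabla\chi_r$ on each cube now bounds the whole difference by

$$Cr^{-n}\tau\mu\,\big(L_1^n/r+L^n/L_1+L^nL_1/r\big)=o(1)\,r^{-n}\mu.\qquad\square$$

**PROPOSITION 4.2 (Density).** *Let $A$ be minimal and $r^{n+2}\le s\le N\Lambda^{-3/2}$. Then $\mu_A(B(x,s))\le Cs^{n-1}$ for every $x$. If $x$ is a node with label $1$, then $|E_A\cap B(x,s)|\ge cs^n$. The same holds for label $0$ and the complement of $E_A$. In particular, $A$ agrees with $E_A$ at distance greater than $\Lambda$ from $\partial E_A$.*

*Proof.* For $0\le s\le2N\Lambda^{-3/2}$, let $V(s)$ be the mass of the nodes with label $1$ in $B(x,s)$. Let $A_s$ equal $A$ on the classes meeting this ball and $0$ elsewhere. Put $c_s=\mathrm{cut}(A_s)$. Sobolev's and Poincaré's inequalities for $u_{A_s}$, with Prop. 4.1 and (4.2), give

$$V(s)+|E_{A_s}|\le C\min\{c_s^{n/(n-1)},(s+r)c_s\}+Cr^{n+1}c_s.\tag{4.3}$$

Let $b=4k+1$. An edge joining the supports of $A_s$ and $A-A_s$ has an endpoint with label $1$ in $B(x,s+b)\setminus B(x,s)$. Using $A-A_s$ in (4.1), we get

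$$c_s\le4\big(V(s+b)-V(s)\big)+\varepsilon|E_{A_s}|.$$

By (4.3), the last term is at most $c_s/2$. The shell has node mass at most $C(s+1)^{n-1}$, which proves the upper bound. We also obtain

$$V(s+b)-V(s)\ge c\min\{V(s)^{(n-1)/n},\,V(s)/r^{n+1}\}.$$

If $V(0)\ge1/\tau$, the first entry becomes the minimum within $Cr^{n+1}\log N$ steps. From then on $V^{1/n}$ grows linearly. Thus $V(s/2)\ge cs^n$ in the stated range. By (4.2), non-quiet nodes contribute at most $Cr^{n+1}s^{n-1}=o(s^n)$, and the volume bound follows. Finally, $1-A$ is also minimal. □

**PROPOSITION 4.3.** *Uniformly over minimal $A$ with $\partial E_A\neq\emptyset$ and over $\Lambda^2\le R\le N/\Lambda^2$, we have $\omega_{E_A}(R)=o(R)$.*

*Proof.* Take any sequence with $N\to\infty$ and points $x\in\partial E_A$. Move $x$ to the origin, divide lengths by $R$, and divide $\mu_A$ by $R^{n-1}$. By (F1), the ends in any fixed rescaled ball have mass $O(R^n/N+1)=o(R^{n-1})$. Props. 4.1 and 4.2, with (4.2), give a subsequence along which

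$$E_A\to F\ \text{in }L^1_{\rm loc},\qquad\mu_A\rightharpoonup\mu,\qquad|D1_F|\le\mu.\tag{4.4}$$

We claim that $F$ minimizes perimeter in $\mathbb R^n$. Write $B_s=B(0,s)$, and let $F''$ be a smooth bounded set. Prop. 3.3 applies to $RF''$ with $T=H$. It gives labelings $A_0$ whose rescaled sets converge to $F''$ and whose rescaled cuts are at most $\mathrm{Per}(F'')+o(1)$. The lower bound in (4.4) applies to them too, so their jump measures converge to $|D1_{F''}|$.

Fix $s_1<s_2$. For $s\in(s_1,s_2)$, use in (4.1) the labeling equal to $A_0$ on the classes meeting $B_{sR}$ and to $A$ elsewhere. The additional jumps have mass at most twice that of the nodes within distance $C$ of $\partial B_{sR}$ at which $A\ne A_0$. Averaging over $s$ and using (4.2), we obtain in the limit

$$\mathrm{Per}(F;B_{s_1})\le\mathrm{Per}(F'';\overline B_{s_2})+\frac{C}{s_2-s_1}\,\big|(F\triangle F'')\cap(B_{s_2}\setminus B_{s_1})\big|.$$

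Now let $F'$ have locally finite perimeter, with $F'\triangle F\Subset B_{s_1}$. Let $F''$ approximate $F'\cap B_{s_2+1}$ in volume and perimeter, and then let $s_2\downarrow s_1$. Choosing $s_1$ so that $\partial B_{s_1}$ carries no perimeter proves the claim.

By Prop. 4.2, both $F$ and its complement have positive density at $0$. For $n\le7$, a nontrivial perimeter minimizer in $\mathbb R^n$ is a half-space [15, Theorem 17.3]. Prop. 4.2 also shows that $E_A$ eventually coincides with $F$ on each compact set disjoint from $\partial F$. Hence the rescaled signed distances converge locally uniformly to a linear function. □

### 4.2. Improvement of Flatness.

**PROPOSITION 4.4.** *For large $N$, every minimal $A$ with $\partial E_A\neq\emptyset$ satisfies*

$$\omega_{E_A}(\rho)\le\gamma(\rho):=\Lambda^3\big(\rho^\sigma+\rho(\rho/N)^{1-\sigma}\big)\qquad(\rho>0).\tag{4.5}$$

*Proof.* Suppose that $\Gamma=\sup_\rho\omega_{E_A}(\rho)/\gamma(\rho)>1$ along a sequence with $N\to\infty$. Choose $z,R$ with $t:=\omega_{E_A}(z,R)\ge\Gamma\gamma(R)/2$. Outside $[\Lambda^2,N/\Lambda^2]$ we have $\gamma(\rho)\ge\Lambda\rho$, so $R$ lies in this interval. Using Prop. 4.3, we get

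$$\frac tR\to0,\qquad t\ge\frac{\Lambda^3}2\max\Big\{1,\frac{R^2}N\Big\},\qquad\omega_{E_A}(sR)\le2t\max\{s^\sigma,s^{2-\sigma}\}\quad(s>0).\tag{4.6}$$

*Step 1: a limiting graph.* Choose coordinates $y=(y',y_n)$ with $z=0$ and with $-e_n$ an optimal normal for $\omega_{E_A}(0,R)$. Optimal normals for nested balls of comparable radii, the larger being $\rho$, differ by at most $C\omega_{E_A}(\rho)/\rho$. Summing over dyadic radii and using (4.6),

$$|d(y)+y_n|\le Cts^{2-\sigma}\quad\text{on }B(0,sR),\ s\ge1.$$

In the same way, fix $s<1$ and a boundary point at distance $O(R)$ from $0$. Its optimal normal at radius $sR$ differs from $-e_n$ by $O(ts^{\sigma-1}/R)$. Hence $d(y)+y_n$ oscillates by $O(ts^\sigma)$ on that ball.

Put $\xi=(y'/R,y_n/t)$. Points with bounded $\xi$ lie within $O(t)=o(R)$ of $\partial E_A$. The Arzelà–Ascoli argument therefore gives a subsequence with

$$d(y)/t\to\varphi(\xi')-\xi_n\quad\text{locally uniformly in }\xi,\tag{4.7}$$

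where $\varphi$ is continuous, $\varphi(0)=0$ and $|\varphi(\xi')|\le C(1+|\xi'|)^{2-\sigma}$.

*Step 2: $\varphi$ is harmonic.* Suppose that a quadratic polynomial $q$ with $\Delta q<0$ touches $\varphi$ strictly from above. Constants may now depend on $q$ and $\varphi$. After lowering $q$ slightly, there is a closed ball $U\subset\mathbb R^{n-1}$ with $q>\varphi$ on $\partial U$, such that the cap

$$\mathcal C=\{\xi:\xi'\in U,\ q(\xi')<\xi_n<\varphi(\xi')\}$$

has positive volume. We show that removing the cap contradicts (4.1). The relevant energy scale is $\mathcal E=t^2R^{n-3}\to\infty$.

Let $g(y)=tq(y'/R)-y_n$ and $\mathcal B=\{y'\in RU,\ |y_n|\le C_1t\}$, with $C_1$ large. Call a jump near $\mathcal B$ *wrong* if its sign, in the direction $v_S$, is opposite to $\operatorname{sign}(v_S\cdot\nabla g)$.

Apply Prop. 3.2 to $g$ along the part of $\{g=0\}$ within distance $R$ of $\mathcal B$. Use $\nu_z=\nabla g(z)$, tolerance $H$ and radius $\rho=cR\sqrt{H/t}$. This gives a labeling $A_g$ near $\mathcal B$ that equals $1_{\{g>0\}}$ where $|g|>11H$. Its jumps lie in $C(R/\rho)^{n-1}$ plates of radius $\rho$ and thickness $CH$. In each plate only exceptional segments have wrong jumps, at most $C$ each. By (2.3) and (F1), the wrong jumps of $A_g$ have mass at most

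$$CR^{n-1}H^2/\rho^2\le CHtR^{n-3}=o(\mathcal E).$$

By (4.7) and Prop. 4.2, $A\le A_g$ near $\partial\mathcal B$. So we may define a labeling by $A'=\min(A,A_g)$ in $\mathcal B$ and $A'=A$ elsewhere. In the coordinates $\xi$, the function $A-A'$ is eventually $1$ on compact subsets of $\mathcal C$. It is eventually $0$ outside any neighbourhood of $\{\xi'\in U,\ q\le\xi_n\le\varphi\}$.

The number of jumps on a segment equals their signed sum, weighted by $\operatorname{sign}(v_S\cdot\nabla g)$, plus twice the number of wrong jumps. Every wrong jump of $A'$ is a wrong jump of $A$ or of $A_g$. With $Z=Z_{\nabla g/|\nabla g|}$, summation by parts gives

$$\mathrm{cut}(A')-\mathrm{cut}(A)\le\int(A-A')\,d(\operatorname{div}Z)+o(\mathcal E).\tag{4.8}$$

Here $\operatorname{div}Z$ is taken segment by segment. It has atoms of size at most $2/\tau$, at the ends and at the point, if any, where $v_S\cdot\nabla g$ changes sign. By (2.2), its mean has density

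$$\operatorname{div}(\nabla g/|\nabla g|)=(\Delta q+o(1))\,t/R^2.$$

Fix a cube $Y$ of side $s$ in the coordinates $\xi$. A segment with a sign change in $Y$ has its direction in a set of probability at most $Cst/R$. The projection of $Y$ along such a direction has area at most $Cs^{n-1}R^{n-2}t$. These segments therefore have mean mass at most $Cs^n\mathcal E$. The ends in $Y$ have mean mass $O(R^{n-1}t/N)=o(\mathcal E)$.

By (F1), the atoms in $Y$ have sum $(s^n\Delta q+o(1))\mathcal E$ and absolute sum at most $(Cs^n+o(1))\mathcal E$. The graphs of $q$ and $\varphi$ have volume zero. Approximating $\mathcal C$ by small cubes, we deduce from (4.8) that

$$\mathrm{cut}(A')-\mathrm{cut}(A)\le(|\mathcal C|\,\Delta q+o(1))\,\mathcal E.$$

But $\varepsilon|E_A\triangle E_{A'}|\le C\varepsilon R^{n-1}t=o(\mathcal E)$ by (4.6). This contradicts (4.1).

The same argument for $1-A$ excludes touching from below with $\Delta q>0$. Thus $\varphi$ is harmonic in the viscosity sense, and hence harmonic.

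*Step 3: conclusion.* An entire harmonic function of growth order $2-\sigma$ is affine. By (4.7), $E_A$ agrees in $B(0,3R)$ with a half-space through $0$, except within distance $o(t)$ of its boundary. Hence $\omega_{E_A}(0,R)=o(t)$, contrary to the definition of $t$. □

## 5. Global and Exact Optimums.

We need the classical counterpart of Prop. 4.4. If $n\le7$ and $\mathrm{Per}(E)\le\mathrm{Per}(F)+\varepsilon|E\triangle F|$ for all $F\subset\mathbb T$, then $E$ is trivial or its regular representative satisfies

$$\omega_E(\rho)\le C\rho(\varepsilon\rho)^{1-\sigma}.\tag{5.1}$$

Indeed, compactness and the classification of entire minimizers make $\partial E$ uniformly flat at scale $c/\varepsilon$. De Giorgi's theorem makes it a graph there, with a uniformly Hölder continuous normal and mean curvature bounded by $\varepsilon$ [18, Part III]. Linear elliptic estimates [14] raise the Hölder exponent to $1-\sigma$. For $\rho\ge c/\varepsilon$ the bound is trivial.

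**PROPOSITION 5.1.** *Let $\eta=C\Lambda^8/N$. For every $E\subset\mathbb T$ of finite perimeter there is a labeling $A$ with*
$$\mathrm{cut}(A)+\varepsilon|E_A\triangle E|\le(1+\eta)\mathrm{Per}(E).$$
*For every labeling $A$ there is a set $E$ with*
$$\mathrm{Per}(E)+\varepsilon|E_A\triangle E|\le(1+\eta)\mathrm{cut}(A).$$

*Proof.* Both (4.5) and (5.1) imply the hypothesis of Prop. 3.3 with $R=N$ and $T=2\Lambda^4$. Note that $\varepsilon T\le T^2/N$.

Given $E$, let $E^*$ minimize $\mathrm{Per}(E^*)+\varepsilon|E^*\triangle E|$. By the triangle inequality, (5.1) applies to $E^*$. Prop. 3.3 gives a labeling $A_0$ with

$$\mathrm{cut}(A_0)+\varepsilon|E_{A_0}\triangle E^*|\le(1+\eta)\mathrm{Per}(E^*).$$

Add $\varepsilon|E^*\triangle E|$ and use $\mathrm{Per}(E^*)+\varepsilon|E^*\triangle E|\le\mathrm{Per}(E)$.

Given $A$, let $A^*$ minimize $\mathrm{cut}(A^*)+\varepsilon|E_{A^*}\triangle E_A|$. Then $A^*$ is minimal. Props. 4.2, 4.4 and 3.3 give a set $E_0$ with

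$$\mathrm{Per}(E_0)+\varepsilon|E_0\triangle E_{A^*}|\le(1+\eta)\mathrm{cut}(A^*),$$

and we conclude in the same way. If $E^*$ or $E_{A^*}$ is empty or full, use the corresponding constant labeling or trivial set. □

### 5.1. The Nearest-Neighbour Weights.

*Proof of Theorem 1.1.* Let $N$ be the largest power of two with $N\log^4N\le M$. Rescale $\Omega$ to $Q=(0,N/2)^n$, so that there are about $\log^4N$ voxels per unit length. Let $\mathcal G$ be the group of the $2^n$ coordinate reflections of $\mathbb T$, and let $\pi:\mathbb T\to\overline Q$ be the folding map.

*Step 1: realizing nodes by voxels.* Colour the nodes with $b\le C\tau$ colours so that nodes with $|\pi p-\pi p'|_\infty\le10$ have different colours. Give the voxel with index $(i_1,\dots,i_n)$ the colour

$$i_1\bmod b\ \text{ if }i_3\text{ is even},\qquad i_2\bmod b\ \text{ if }i_3\text{ is odd}.$$

Consecutive layers consist of bars running crosswise. So in any box with at least $b$ voxels per side, each colour is connected and any two colours share a face.

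Let $V_p$ consist of the voxels of the colour of $p$ whose centres are within $5$ of $\pi p$ in the maximum norm. These sets are connected and disjoint, and $V_p,V_{p'}$ share a face whenever $|\pi p-\pi p'|\le4$. Grow them simultaneously by breadth-first search until they cover all voxels. Each $V_p$ remains connected and within distance $C$ of $\pi p$.

Put $\varepsilon'=2^{-2n-2}\varepsilon$. Starting from zero, add the following capacities:

- $1$ on each face interior to a set $V_p$, and on one face between $V_p$ and $V_{p'}$ for each tie $pp'$;
- $2^{-n}/\tau$ on one face between $V_p$ and $V_{p'}$ for each edge $pp'$;
- $\varepsilon'$ on one face between $V_p$ and $V_{p'}$ for each unit cube of $\mathbb T$ and each $\theta\in\mathcal G$, where $p,p'$ are the nodes assigned to the cube and to its image under $\theta$, if these nodes differ.

Let $J(v)$ be the sum over faces of capacity times jump of $v$. Dividing the capacities by the area of a face gives weights $w_{ij}\le(\log M)^{4n}$, for which $J$ is the rescaled $\mathrm{TV}_h$.

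A labeling $A$ defines the voxel function $v_A=A(p)$ on $V_p$, and

$$J(v_A)=2^{-n}\mathrm{cut}(A)+\varepsilon'\sum_{\theta\in\mathcal G}|E_A\triangle\theta E_A|.\tag{5.2}$$

By (F3), outside a set of volume at most $CL^n\tau\,\mathrm{cut}(A)\le\Lambda\,\mathrm{cut}(A)$,

$$v_A(y)=1_{E_A}(\theta y)\quad\text{for some }\theta\in\mathcal G\text{ depending on }y.\tag{5.3}$$

*Step 2: binary functions.* Given $F\subset Q$, apply Prop. 5.1 to the symmetric set $E=\pi^{-1}F$, whose perimeter is $2^n\mathrm{Per}(F;Q)$. The sum in (5.2) is at most $2^{n+1}|E_A\triangle E|$. By (5.3), $\|v_A-1_F\|_1\le|E_A\triangle E|+\Lambda\,\mathrm{cut}(A)$. Hence

$$J(v_A)+\varepsilon'\|v_A-1_F\|_1\le(1+C\eta)\mathrm{Per}(F;Q).$$

Conversely, let $v$ be binary. Suppose that it is not constant on the union of the sets $V_p$ of some class. Making it constant there saves at least $1$. It increases the remaining terms of $J$, together with $\varepsilon'$ times the $L^1$ change, by at most $C(1/\tau+\varepsilon)<1$. Repeating this gives a labeling $A$ with $J(v_A)+\varepsilon'\|v-v_A\|_1\le J(v)$.

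Take $E$ from Prop. 5.1, and set $u(y)=2^{-n}\sum_\theta1_E(\theta y)$ on $Q$. Then $\mathrm{TV}(u)\le2^{-n}\mathrm{Per}(E)$, and (5.3) gives

$$\|u-v_A\|_1\le2^{-n}|E\triangle E_A|+\sum_\theta|E_A\triangle\theta E_A|+\Lambda\,\mathrm{cut}(A).$$

With (5.2), this yields $\mathrm{TV}(u)+\varepsilon'\|u-v\|_1\le(1+C\eta)J(v)$.

*Step 3: general functions.* Apply Step 2 to each upper level set and integrate the resulting functions over the level $\lambda$, subtracting $1$ for $\lambda<0$. The choices can be made measurably, since there are finitely many binary voxel functions. Convexity and the coarea formulas for $J$ and $\mathrm{TV}$ preserve both inequalities.

Scaling back to $\Omega$ turns $\varepsilon'$ into $\varepsilon'N/2=c\Lambda\ge h^{-\delta/20}$. Finally, $C\eta\le CN^{-1+4\delta/5}\le h^{1-\delta}$ for small $h$. □

### 5.2. Image Approximation and Inpainting.

**COROLLARY 5.2.** *Use the weights of Theorem 1.1, and let $0<2\alpha\le h^{-\delta/20}$ and $\eta=h^{1-\delta}$. For every bounded $f$ and measurable $\Pi$,*

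$$(1+\eta)^{-1}\min P\le\min P_h\le(1+\eta)\min P.$$

*For each optimum $v$ of $P_h$ there is $u$ with $P(u)+\alpha\|u-v\|_1\le(1+\eta)^2\min P$.*

*If $f$ takes the values $f_1<\dots<f_m$, then for any thresholds $\gamma_l\in(f_l,f_{l+1})$ the image*

$$v^\gamma=f_1+\sum_{l=1}^{m-1}(f_{l+1}-f_l)\,1_{\{v>\gamma_l\}}\tag{5.4}$$

*is also an optimum of $P_h$. Its energy $P_h(v^\gamma)$ is within the factor $1+\eta$ of the optimal value of (1.2).*

*Proof.* The data term is nonnegative and $\alpha$-Lipschitz in $L^1$. Thus Theorem 1.1(a) gives the upper bound. Part (b), with parameter $2\alpha$, gives $P(u)+\alpha\|u-v\|_1\le(1+\eta)P_h(v)$. This proves the first two assertions.

The rounding map is nondecreasing and fixes each $f_l$. So for some $s_0>0$ and all $s\in[-s_0,1]$, the function $v+s(v^\gamma-v)$ preserves the weak order among the values of $v$ and the $f_l$. Its energy is therefore affine in $s$. It has a minimum at $s=0$, so it is constant. Lastly, (1.1) and (1.2) have the same value by the coarea formula [23]. □

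**COROLLARY 5.3.** *Let $0\le f\le1$, with $\alpha$ and the weights as in Coro. 5.2. Let $u^*$ minimize $I(u)=\mathrm{TV}(u)+\frac\alpha2\|u-f\|_2^2$, and let $v^*$ minimize the same functional with $\mathrm{TV}_h$. Then $\|v^*-u^*\|_2\le2h^{(1-\delta)/2}$.*

*Proof.* By truncation, all functions may be taken with values in $[0,1]$, where the data term is $\alpha$-Lipschitz in $L^1$. As above, there is $u$ with $I(u)+\alpha\|u-v^*\|_1\le(1+\eta)^2I(u^*)$. Strong convexity and the bound $I(u^*)\le\alpha/8$ give

$$\tfrac12\|u-u^*\|_2^2+\|u-v^*\|_2^2\le3\eta/8.$$

The triangle inequality completes the proof. □

**PROPOSITION 5.4 (Optimality of the Exponent).** *Let $\Pi=\Omega$, $\alpha\ge8$ and $\alpha h\le1$. Whatever regularizer on voxel functions replaces $\mathrm{TV}_h$, there is a binary image $f$ with $\min P\le2$ and $|\inf P_h-\min P|\ge\alpha h/4$.*

*Proof.* Put $a=\lfloor M/2\rfloor h$ and $f=1_{\{x_1>a+h/2\}}$. Obtain $f'$ from $f$ by exchanging $0$ and $1$ in the layer $a<x_1<a+h$. The two images give the same data term on voxel functions.

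For $f$ we have $\min P\le1$. For $f'$, the coarea formula and slicing reduce the problem to binary functions of $x_1$. Such a function costs at least $2$ unless it has exactly one jump, and the best single jump costs $1+\alpha h/2$. The common discrete value differs from one of the two minima by at least $\alpha h/4$. □

## 6. Graph-Cut-Based Algorithm.

The construction does not refer to the image, so the weights are computed once for a given grid.

**Algorithm 1.**

- Draw the segments and ties of Section 2.1.
- Form the sets $V_p$ and the weights $w_{ij}$ of Section 5.1.
- Given $f$, $\Pi$ and $\alpha$, minimize $P_h$ by minimum cuts as in [13], or by a convex solver. The dual constraint of [23] becomes the box constraint $|p_{ij}|\le w_{ij}$.
- Round by (5.4) with any thresholds.

After Prop. 2.1 the proofs are deterministic. Hence, with probability tending to one as $h\to0$, a single draw satisfies Theorem 1.1 and its corollaries for all images at once.

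## 7. Conclusions.

In dimensions three to seven, the exact relaxation of [23] survives discretization on the nearest-neighbour grid, with the isotropic energy as its limit and with relative error $h^{1-\delta}$. For volume images this means that six neighbours per voxel suffice.

The assumption $n\ge3$ is used to control the sampling error and to let segments pass each other in the grid. The assumption $n\le7$ is used to classify entire perimeter minimizers. We do not settle the case $n\ge8$, nor whether the loss $h^{-\delta}$ can be removed. The weights depend on $h$ and many of them vanish. The threshold on $h$ comes from a compactness argument, so we make no claim about practical resolutions and report no experiments.
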